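# The Attainable IMSE of Averaging Series Regression with Negative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative averaging weights can greatly reduce the infeasible optimal integrated mean squared error (IMSE) of series regression. This paper determines how much of the reduction can be obtained from data. We assume random regressors and a uniformly convergent series. Under a power law bound on the approximation error, the optimal IMSE over a convex set of weights, closed under translation and truncation, is attainable if and only if the set has zero entropy. One polynomial-time averaging estimator attains it for all such sets. The estimator allows heteroskedastic sub-Gaussian errors with a known scale bound, and the converse holds for normal errors. When the coefficients are a power law times a stationary ergodic sequence, the estimator achieves a constant determined by the remote past of the sequence, and no attainable constraint does better. For this model, with normal errors of known variance, we also find the exact efficiency bound over all estimators and attain it adaptively.

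## 1 Introduction

A series regression produces a list of nested least-squares estimators, and an average of the list can be more precise than its best member. Hansen (2013) calculated the improvement and found that it depends on which weights are permitted. If the approximation error decays like $m^{-\alpha}$ but only every $d^{th}$ coefficient is non-zero, permitting negative weights divides the optimal asymptotic IMSE by $d^{\alpha/(1+\alpha)}$.

This calculation concerns infeasible weights. Hansen's simulations of cross-validation with negative weights gave mixed results, and he left feasibility open. The difficulty is that the optimal weights have one free parameter per coefficient, and no estimator can match them uniformly (Donoho and Johnstone (1994), Peng (2025)). This paper asks which part of the gain is real. We assume throughout that the series converges uniformly and that the largest model does not grow too quickly.

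We first find which constraints on the weights are usable. Consider any convex constraint which is preserved when the list of models is shifted or truncated, and regression functions whose approximation error is $O(m^{-\alpha})$. If the constraint has zero entropy, its optimal IMSE is attained to first order by one estimator, which depends on neither the constraint nor $\alpha$. The errors may be heteroskedastic, but must be sub-Gaussian with a known scale bound. If the entropy is positive, every estimator fails at some fixed regression function, even with homoskedastic normal errors. The estimator realizes the whole of Hansen's gain without knowing $d$.

We next replace his periodic pattern of coefficients by an arbitrary stationary ergodic pattern with finite variance. The optimal constants for positive and for unconstrained weights are the same functional, applied to the mean of the squared pattern and to the squared pattern itself. Our estimator achieves this functional of the conditional mean given the remote past. No attainable constraint yields a smaller value.

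Finally, for the same patterns and normal errors with known variance, we calculate the efficiency bound over all estimators, averaging or not. It is an integral of an information rate. A second estimator attains it without knowing $\alpha$ or the law of the pattern. For Gaussian coefficients with a finite-valued pattern of variances, ignorance of the pattern is free exactly when its entropy rate is zero, and averaging is then fully efficient.

The comparison of infeasible averaging and selection has been extended by Peng and Yang (2022), Xu and Zhang (2025) and Cui and Yang (2026). Feasible positive weights are studied by Cavalier and Tsybakov (2001), Hansen (2007), Hansen and Racine (2012) and Peng, Li and Yang (2025). Closest to our upper bounds are Beran and Dümbgen (1998), who give a sufficient entropy condition for a given class of shrinkage factors in a sequence model, and Peng (2024), who attains the optimum with negative weights when the regressors enter in growing blocks. Peng (2026) gives worst-case aggregation rates. To our knowledge the necessity of zero entropy for weight constraints, their simultaneous attainment, and the constants in Theorems 3 and 4 are new.

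We borrow several ideas. Our criterion adds a complexity penalty in the manner of Barron, Birgé and Massart (1999) to the robust Mallows criterion of Liu and Okui (2013). Dictionaries come from universal coding (Ziv and Lempel (1978)). The link between entropy and mean width is from McGoff and Nobel (2020), and our argument about the remote past is a form of the disjointness of Furstenberg (1967). Theorem 4 uses the identity of Guo, Shamai and Verdú (2005). Its estimator is related to those of Zhang (2005) and Sivaramakrishnan and Weissman (2008).

## 2 Series Regression

The observations $(y_i,z_i)$, $i=1,\dots,n$, are iid with $y_i=g(z_i)+e_i$, $\mathbb E(e_i\mid z_i)=0$ and $\sigma_i^2=\mathbb E(e_i^2\mid z_i)$. The basis functions $\tau_1,\tau_2,\dots$ are bounded, and linearly independent under the distribution of $z_i$. Let $\psi_1,\psi_2,\dots$ be their Gram-Schmidt orthonormalization under that distribution, which need not be known. Define

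$$b_j=\mathbb E\,g(z_i)\psi_j(z_i),\qquad r_m=g-\sum_{j\le m}b_j\psi_j,\qquad \phi_m=\mathbb E\,r_m(z_i)^2,$$

$$\Delta v_j=\mathbb E\,\sigma_i^2\psi_j(z_i)^2,\qquad \zeta_m^2=\sup_z\sum_{j\le m}\psi_j(z)^2 .$$

The largest estimated model has $M_n$ terms.

**Assumption 1**

1. *$\rho_m=\sup_{j\ge m}\sup_z|r_j(z)|$ is finite for $m\geq 0$ and tends to zero.*
2. *$\mathbb E(\exp(te_i)\mid z_i)\le\exp(\overline\sigma^2t^2/2)$ for all $t$, and $\sigma_i^2\ge\underline\sigma^2>0$.*
3. *$M_n\to\infty$ and $\zeta_{M_n}^2M_n\ln(n)/n\to0$.*

Assumption 1.1 is uniform convergence of the series. It holds for $g=\sum b_j\psi_j$ if $\phi_m=O(m^{-\alpha})$ and $\zeta_m^2=O(m^p)$ with $p<\alpha$, since $\sup|r_m|\le\sum_{i\ge0}\zeta_{2^{i+1}m}\phi_{2^im}^{1/2}$. The usual values are $p=1$ for splines and $p=2$ for power series.

Assumption 1.2 requires sub-Gaussian errors and implies $\sigma_i^2\le\overline\sigma^2$. We take $\overline\sigma$ as known, but any upper bound will do.

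Assumption 1.3 limits the largest model. If $\zeta_m^2=O(m^p)$, the choice $M_n\approx n^{1/(1+p)}/\ln(n)$ satisfies it. For every $\alpha>p$ this choice also satisfies the condition $n/M_n^{1+\alpha}\to0$ used below. The two conditions together require $\alpha>1$.

## 3 Estimators

Let $\widehat g_m$ be the least-squares estimator with $m$ terms, with $\widehat g_0=0$. For weights $w_0,\dots,w_{M_n}$ which sum to one, set $a_j=\sum_{m\ge j}w_m$, which is one minus a cumulative weight. Let $\widehat\psi_j$ be the Gram-Schmidt orthonormalization of the basis in the sample, and $\widehat b_j=n^{-1}\sum_i\widehat\psi_j(z_i)y_i$. Then

$$\widehat g_a=\sum_{m}w_m\widehat g_m=\sum_ja_j\widehat b_j\widehat\psi_j .$$

We identify the weights with the sequence $a\in[0,1]^\infty$, and say that $a$ has *order* $m$ if $a_j=0$ for $j>m$. The weights are non-negative exactly when $a$ is non-increasing.

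We search over sequences built from a small dictionary. Cut the indices into consecutive *windows* of length $\ell$. Choose $N$ *words* from $\{0,1/\ell,\dots,1\}^\ell$, not necessarily distinct, place one of them in each window, and set all terms after the $m^{th}$ to zero. Let $\mathcal D(m,\ell,N)$ be the set of sequences obtained in this way. Its description length and penalty are

$$\Lambda=\lceil m/\ell\rceil\ln N+2N\ell\ln(\ell+1)+2\ln(m+1),\qquad \mathrm{pen}(m,\ell,N)=\lambda\big(\sqrt{m\Lambda}+\Lambda\big).$$

Let $\widehat e_i$ be the residuals from the largest model and $\widehat v_j=n^{-1}\sum_i\widehat\psi_j(z_i)^2\widehat e_i^2$. We minimize

$$\sum_{i=1}^n\big(y_i-\widehat g_a(z_i)\big)^2+2\sum_ja_j\widehat v_j+\mathrm{pen}(m,\ell,N) \tag{1}$$

over $a\in\mathcal D(m,\ell,N)$ and over all *admissible* triples, meaning positive integers with $m\le M_n$ and $(\ell+1)^{N\ell}\le n$. The estimator $\widehat g$ is $\widehat g_a$ at the minimizer, trimmed to $[-n,n]$. It is zero if the sample design matrix is singular.

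Each admissible triple has at most $n$ dictionaries, and for a given dictionary (1) is minimized separately in each window. Thus $\widehat g$ can be computed in polynomial time.

## 4 Integrated Mean Squared Error

For any estimator $\overline g$, let $IMSE_n(\overline g)$ be $\mathbb E(\overline g(z)-g(z))^2$ integrated over the distribution of $z_i$. Our benchmark is the asymptotic IMSE of fixed weights, equation (10) of Hansen (2013):

$$I_n(a)=\sum_{j\ge1}\Big((1-a_j)^2b_j^2+a_j^2\frac{\Delta v_j}{n}\Big).$$

In his notation, $I_n^2$ is the minimum over non-increasing $a$ of order $M_n$, and $I_n^3$ is the minimum over all $a$ of order $M_n$.

**Theorem 1** *There is an absolute constant $C_0$ with the following property. Under Assumption 1, if $\lambda\ge C_0\overline\sigma^2$, then for every $\delta>0$ there are $C_\delta$ and $n_\delta$ such that for $n\ge n_\delta$, all admissible $(m,\ell,N)$ and all $a\in\mathcal D(m,\ell,N)$,*

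$$IMSE_n(\widehat g)\le(1+\delta)I_n(a)+\frac{\delta m+2\,\mathrm{pen}(m,\ell,N)+C_\delta}{n}.$$

From now on $\lambda\ge C_0\overline\sigma^2$ is fixed. Our results are first-order, and we have not optimized $C_0$.

Theorem 1 shows that weights are free when their description length is small relative to their order. For $\ell\ge1/\varepsilon$, call a sequence of order $m$ *$(\ell,\varepsilon)$-compressible* if there are at most $e^{\varepsilon\ell}$ vectors in $[0,1]^\ell$ such that each window is within $\varepsilon$ of one of them in every coordinate $j\le m$.

**Corollary 1** *Under Assumption 1, fix $\delta>0$. For all sufficiently small $\varepsilon$ and each $\ell\ge1/\varepsilon$ there is a $C$ such that, for all large $n$,*

$$IMSE_n(\widehat g)\le(1+\delta)I_n(a)+\frac{\delta m+C}{n} \tag{2}$$

*for every $(\ell,\varepsilon)$-compressible $a$ of order $m$, $1\le m\le M_n$.*

**Corollary 2** *Let Assumption 1 hold, with $\phi_m>0$ for all $m$.*

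1. *$\limsup_n IMSE_n(\widehat g)/I_n^2\le1$.*
2. *Suppose also that $\Delta v_j\to v>0$ and that, for $m\ge d$, either $\phi_m=A\lfloor m/d\rfloor^{-\alpha}$ with $n/M_n^{1+\alpha}\to0$, or $\phi_m=A\exp(-\beta\lfloor m/d\rfloor)$ with $\ln(n)/M_n\to0$. Then $\limsup_n IMSE_n(\widehat g)/I_n^3\le1$.*

Corollary 2 shows that the estimator loses nothing asymptotically relative to the best positive weights. In Hansen's two models it also collects the full gain from negative weights, without knowledge of $d$, $A$, $\alpha$ or $\beta$.

## 5 Weight Constraints

We now ask how far the unit simplex can be enlarged. A *constraint* is a non-empty convex set $\mathcal A\subset[0,1]^\infty$ which, whenever it contains $a$, also contains

$$(a_2,a_3,\dots),\qquad(1,a_1,a_2,\dots),\qquad(a_1,\dots,a_m,0,0,\dots)\ \text{ for all } m\ge0 .$$

These operations move each weight to the next smaller model, move each weight to the next larger model, and cap the order. The smallest constraint contains the unit simplex of every order. The largest, $[0,1]^\infty$, only requires the cumulative weights to lie in $[0,1]$. Let $I_n(\mathcal A)$ be the infimum of $I_n(a)$ over $a\in\mathcal A$ of order $M_n$.

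Let $\mathcal N(\ell,\varepsilon)$ be the least number of vectors in $[0,1]^\ell$ needed to approximate every $(a_1,\dots,a_\ell)$, $a\in\mathcal A$, within $\varepsilon$ in each coordinate. The topological entropy of $\mathcal A$ is

$$h(\mathcal A)=\sup_{\varepsilon>0}\lim_{\ell\to\infty}\frac{\ln\mathcal N(\ell,\varepsilon)}{\ell},$$

where the limit exists by subadditivity.

Let $\mathcal G_\alpha$ be the set of $g$ which satisfy Assumption 1.1 and $\phi_m=O(m^{-\alpha})$. An estimator $\overline g$ *attains* $\mathcal A$ if

$$\limsup_{n\to\infty}\,n^{\alpha/(1+\alpha)}\big(IMSE_n(\overline g)-I_n(\mathcal A)\big)\le0\quad\text{for every }g\in\mathcal G_\alpha. \tag{3}$$

**Theorem 2** *Let Assumption 1.3 hold with $n/M_n^{1+\alpha}\to0$, and let $\mathcal A$ be a constraint.*

1. *If $h(\mathcal A)=0$, then under Assumption 1.2 the estimator $\widehat g$ attains $\mathcal A$.*
2. *If $h(\mathcal A)>0$ and $e_i\sim N(0,\sigma^2)$ is independent of $z_i$, then no estimator attains $\mathcal A$, even if $\alpha$, $\sigma$ and the distribution of $z_i$ are known.*

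Theorem 2 shows that attainability is a property of the constraint alone. It also shows that there is no need to choose among attainable constraints, since $\widehat g$ attains all of them. Hansen's cross-validation estimator with cumulative weights in $[0,1]$ searches a constraint of positive entropy, so neither it nor any substitute attains $I_n^3$ in general.

A natural family of constraints sets a budget $V(\ell)>0$ for the total negative weight on any $\ell$ consecutive models:

$$\mathcal A_V=\Big\{a:\ \sum_{j=i}^{i+\ell-1}(a_{j+1}-a_j)_+\le V(\ell)\ \text{ for all }i,\ell\ge1\Big\}.$$

**Corollary 3** *$\mathcal A_V$ is a constraint, and $h(\mathcal A_V)=0$ if and only if $\inf_\ell V(\ell)/\ell=0$.*

Thus the total negative weight may grow at any sublinear rate. In contrast, the restriction $w_m\ge-\gamma$ is unattainable, however small $\gamma>0$ is.

## 6 Stationary Non-Smooth Decay

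To calculate the attainable gain we need a model for the coefficients.

**Assumption 2**

1. *$g=\sum_j b_j\psi_j$ with $b_j=j^{-(1+\alpha)/2}X_j$, where $(X_j)_{j\in\mathbb Z}$ is stationary and ergodic, independent of the $(z_i,e_i)$, and $\mathbb EX_0^2<\infty$.*
2. *$\zeta_m^2=O(m^p)$ for some $p<\alpha$, and $n/M_n^{1+\alpha}\to0$.*
3. *$\Delta v_j\to v>0$.*

The pattern $X$ is drawn once, and $IMSE_n$ and $I_n$ are calculated given $X$. By the ergodic theorem $m^\alpha\phi_m\to\mathbb EX_0^2/\alpha$ almost surely, so Assumption 1.1 holds almost surely.

For a non-negative random variable $\xi$ define

$$K(\xi)=\int_0^\infty\mathbb E\Big(\frac{v\xi}{\xi+vx^{1+\alpha}}\Big)dx=v^{\alpha/(1+\alpha)}\,\frac{\Gamma\big(\frac1{1+\alpha}\big)\Gamma\big(\frac\alpha{1+\alpha}\big)}{1+\alpha}\;\mathbb E\,\xi^{1/(1+\alpha)} .$$

Set $\xi_j=X_j^2$, and let $\xi_j^q=\min(q,2^{-q}\lfloor2^q\xi_j\rfloor)$ be its value at finite precision $q=1,2,\dots$. Let $\mathcal F_j^q=\sigma(\xi_i^q:i\le j)$, and let $\mathcal T_q=\bigcap_j\mathcal F_j^q$ be the remote past. The increasing fields $\mathcal T_q$ generate a field $\mathcal T$, known in ergodic theory as the Pinsker $\sigma$-field. Define

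$$s_j=\mathbb E(X_j^2\mid\mathcal T),$$

the part of the squared pattern which can be forecast at arbitrarily long horizons.

**Theorem 3** *Under Assumptions 1.2, 1.3 and 2, the following hold with probability one:*

$$\lim_{n\to\infty}n^{\alpha/(1+\alpha)}I_n^2=K(\mathbb EX_0^2),\qquad\lim_{n\to\infty}n^{\alpha/(1+\alpha)}I_n^3=K(X_0^2), \tag{4}$$

$$\liminf_{n\to\infty}n^{\alpha/(1+\alpha)}I_n(\mathcal A)\ge K(s_0)\quad\textit{for all constraints with }h(\mathcal A)=0, \tag{5}$$

$$\limsup_{n\to\infty}n^{\alpha/(1+\alpha)}IMSE_n(\widehat g)\le K(s_0). \tag{6}$$

By Jensen's inequality $K(X_0^2)\le K(s_0)\le K(\mathbb EX_0^2)$. Theorem 3 splits the gain from negative weights at $K(s_0)$. The upper part is obtained by $\widehat g$. The lower part is obtained by no attainable constraint, even one chosen after seeing $g$. The upper part vanishes exactly when $s_0$ is constant, and the lower part exactly when $s_0=X_0^2$, as it does for periodic and quasi-periodic patterns.

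For example, suppose that $X_j=0$ except at every $d^{th}$ index, with a random phase, and that the remaining terms are iid Bernoulli($\mu$). Then $K(\mathbb EX_0^2)$, $K(s_0)$ and $K(X_0^2)$ are proportional to

$$(\mu/d)^{1/(1+\alpha)},\qquad\mu^{1/(1+\alpha)}/d,\qquad\mu/d .$$

The gain from periodicity is attained. The further gain from the random zeros is not available under any attainable constraint.

## 7 Efficiency Bound

We now admit all estimators. Suppose that $e_i\sim N(0,\sigma^2)$ is independent of $z_i$, with $\sigma$ known. Write $\mathcal I(\cdot\,;\cdot)$ for mutual information and $X^\ell=(X_1,\dots,X_\ell)$. With $\epsilon\sim N(0,I_\ell)$ independent of $X$, define

$$J_\ell(t)=\frac1\ell\,\mathcal I\big(X^\ell;\sqrt t\,X^\ell+\epsilon\big),\qquad J(t)=\lim_{\ell\to\infty}J_\ell(t).$$

The limit exists by subadditivity, and $J_\ell(t)\le\frac12\ln(1+t\,\mathbb EX_0^2)$. Set

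$$K^*=\frac{2\sigma^{2\alpha/(1+\alpha)}}{1+\alpha}\int_0^\infty J\big(x^{-1-\alpha}\big)\,dx .$$

To define the second estimator, rescale so that $\sigma=1$ and let $Y_j=\sqrt n\,\widehat b_j$. For each $\ell$ fix a countable family of smooth, compactly supported maps $\mathbb R^\ell\to\mathbb R^\ell$ which contains zero and is uniformly dense among the continuous compactly supported maps. A *rule* consists of a length $\ell$, an offset $0\le c<\ell$, and finitely many maps $u_1,\dots,u_q$ from the family. List all rules, repeating the zero rule when needed, so that in rule $\nu$ the numbers $\ell$, $\sup\|u_i\|$ and $\sup|\mathrm{div}\,u_i|$ are at most $\nu$.

Suppose $m\le M_n$ and $m-c$ is a positive multiple of $q\ell$. Cut the indices $c+1,\dots,m$ into $q$ equal segments, and each segment into windows $W$ of length $\ell$. Define $T(Y)$ to be $Y_W+u_i(Y_W)$ on the windows of segment $i$, $Y_j$ for $j\le c$, and zero for $j>m$. Choose $(\nu,m)$ to minimize

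$$\|T(Y)-Y\|^2+2\,\mathrm{div}\,T(Y)+\nu^3m^{3/4}, \tag{7}$$

a penalized form of the risk estimate of Stein (1981). A minimizer exists because (7) is at least $\nu^3-2\nu M_n$. Let $\widetilde g=n^{-1/2}\sum_jT_j(Y)\widehat\psi_j$, with the same trimming and singular-design convention as $\widehat g$.

**Theorem 4** *Let Assumptions 1.3 and 2 hold, with normal errors as above. Every estimator $\overline g$ satisfies*

$$\liminf_{n\to\infty}\mathbb E\big(n^{\alpha/(1+\alpha)}IMSE_n(\overline g)\big)\ge K^*,\qquad\mathbb E\Big(\limsup_{n\to\infty}n^{\alpha/(1+\alpha)}IMSE_n(\overline g)\Big)\ge K^*, \tag{8}$$

*where the expectations are over $X$. With probability one,*

$$\limsup_{n\to\infty}n^{\alpha/(1+\alpha)}IMSE_n(\widetilde g)=K^*. \tag{9}$$

The bound (8) applies to estimators which know $\alpha$, the law of $X$ and the distribution of $z_i$. The estimator $\widetilde g$ uses none of these.

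**Corollary 4** *In Theorem 4 let $X_j=\omega_j^{1/2}Z_j$, where $\omega$ is stationary, ergodic and finite-valued, and the $Z_j$ are iid $N(0,1)$ and independent of $\omega$. Then $K^*\ge K(\omega_0)$, with equality if and only if $\omega$ has zero entropy rate. In that case (9) also holds for the averaging estimator $\widehat g$.*

Here $K(\omega_0)$ is the constant for the best weights which depend on the variances $\omega$. If $\omega_j\equiv1$, then $I_n^3/I_n^2\to\mathbb E|Z_0|^{2/(1+\alpha)}<1$, yet $K^*$ is the constant for positive weights. In this case no estimator can obtain any of the apparent gain.

## 8 Proofs

Write $M=M_n$, $\eta=M^{-1/2}$, $k=n^{1/(1+\alpha)}$ and $\theta_j=\sqrt n\,b_j$. For functions, $\|\cdot\|$ is the population $L^2$ norm, and $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ are the sample inner product and norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. We take $n$ large enough that $\eta\le1/2$.

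Let $\psi=(\psi_1,\dots,\psi_M)'$, $\widehat Q=n^{-1}\sum_i\psi(z_i)\psi(z_i)'$, and

$$G=\big\{\|\widehat Q-I\|\le\eta,\ \ \|\langle\psi,r_M\rangle_n\|\le\rho_M/\zeta_M\big\}.$$

We use the Bernstein inequality of Tropp (2012, Theorem 1.6). If $W_i$ are iid mean zero $d_1\times d_2$ matrices with $\|W_i\|\le R$ and $\|\mathbb EW_iW_i'\|,\|\mathbb EW_i'W_i\|\le s^2$, their average has norm above $t$ with probability at most $(d_1+d_2)\exp(-nt^2/(2s^2+2Rt/3))$. Apply this to $\psi\psi'-I$ with $R=s^2=\zeta_M^2$, and to $\psi r_M/\rho_M$ (if $\rho_M>0$) with $R=\zeta_M$ and $s^2=M$. By Assumption 1.3,

$$\mathbb P(G^c)\le4M\exp\big(-n/(3M\zeta_M^2)\big)=o(n^{-3}). \tag{10}$$

Write $\mathbb E_G(\cdot)=\mathbb E(\,\cdot\,1_G)$, $\widetilde\theta_j=\sqrt n\langle g,\widehat\psi_j\rangle_n$ and $\widetilde v_j=n^{-1}\sum_i\sigma_i^2\widehat\psi_j(z_i)^2$.

**Lemma 1** *Under Assumption 1, for each $\delta>0$ the following hold for all large $n$ and all $j,m\le M$.*

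(a) *For any statistic $T\in\mathbb R^M$, the trimmed estimator $n^{-1/2}\sum_jT_j\widehat\psi_j$ has $n\,IMSE_n\le(1+\delta)\big(\mathbb E_G\|T-\widetilde\theta\|^2+n\phi_M\big)+1$.*

(b) *$\mathbb E_G\sum_{m<j\le M}\widetilde\theta_j^2+n\phi_M\le(1+\delta)n\phi_m$.*

(c) *$\mathbb E_G(\widetilde\theta_j-\theta_j)^2\le200\rho_{j-1}^2$.*

(d) *$\mathbb E_G\widetilde v_j\le\Delta v_j+\delta$.*

**Proof of Lemma 1:** Let $\Pi_m$ be sample projection on the first $m$ basis functions, and $g_m=g-r_m$. On $G$, the ratio $\|f\|_n^2/\|f\|^2$ lies in $[1-\eta,1+\eta]$ for $f$ in the span of $\psi$. Also $\Pi_Mg=g_M+\Pi_Mr_M$, and

$$n\,\mathbb E_G\|\Pi_Mr_M\|^2\le4n\,\mathbb E\|\langle\psi,r_M\rangle_n\|^2\le4\zeta_M^2\phi_M=o(1)\,n\phi_M. \tag{11}$$

For (a), the untrimmed estimator $f$ satisfies $\|f-g\|^2=\|(f-\Pi_Mg)+\Pi_Mr_M\|^2+\phi_M$, and $n\|f-\Pi_Mg\|^2\le\|T-\widetilde\theta\|^2/(1-\eta)$ on $G$. Now use (11) and

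$$(x+y)^2\le(1+\gamma)x^2+(1+1/\gamma)y^2 \tag{12}$$

with $\gamma$ small. Trimming reduces the error once $n\ge\rho_0$, and $G^c$ contributes at most $4n^3\mathbb P(G^c)\to0$.

For (b), the sum is at most $n\|\Pi_Mg-g_m\|_n^2\le(1+\eta)n\|g_M-g_m+\Pi_Mr_M\|^2$. Use (11), (12) and $\|g_M-g_m\|^2=\phi_m-\phi_M$.

For (c), let $d_j=\|\psi_j-\Pi_{j-1}\psi_j\|_n$. Then $d_j\widehat\psi_j=\psi_j-\Pi_{j-1}\psi_j$, $\langle\psi_j,\widehat\psi_j\rangle_n=d_j$, and $d_j^2\ge1-\eta$ on $G$. For bounded $f$ orthogonal to $\psi_1,\dots,\psi_{j-1}$ in the population,

$$d_j\langle f,\widehat\psi_j\rangle_n=\langle f,\psi_j\rangle_n-\langle\psi_{<j},f\rangle_n'\,\widehat Q_{<j}^{-1}\,\langle\psi_{<j},\psi_j\rangle_n .$$

On $G$ the last vector has norm at most $\eta$, and $n\,\mathbb E\|\langle\psi_{<j},f\rangle_n\|^2\le M\sup f^2$. Hence

$$n\,\mathbb E_G\big(d_j\langle f,\widehat\psi_j\rangle_n-\mathbb Ef\psi_j\big)^2\le(2+8\eta^2M)\sup f^2=10\sup f^2 .$$

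The choice $f=r_{j-1}$ gives $\mathbb E_G(d_j\widetilde\theta_j-\theta_j)^2\le10\rho_{j-1}^2$. The choice $f=b_j\psi_j=r_{j-1}-r_j$ gives $\mathbb E_G\theta_j^2(d_j^2-1)^2\le40\rho_{j-1}^2$. Since $|d_j-1|\le|d_j^2-1|$ and $d_j^2\ge1/2$, (c) follows.

For (d), $\|\widehat\psi_j-\psi_j\|_n^2=1-2d_j+\|\psi_j\|_n^2\le3\eta$ on $G$. Thus $\widetilde v_j^{1/2}\le\big(n^{-1}\sum_i\sigma_i^2\psi_j(z_i)^2\big)^{1/2}+\overline\sigma\sqrt{3\eta}$. Square and take expectations. ■

**Proof of Theorem 1:** Condition on a design in $G$. In this proof $C$ is an absolute constant and $\delta$ is small. By Assumption 1.2 and the Hanson-Wright inequality (Rudelson and Vershynin (2013)), for any fixed vector $c$ and matrix $B$,

$$\mathbb P\big(c'e>\overline\sigma\|c\|\sqrt{2x}\big)\le e^{-x},\qquad\mathbb P\Big(e'Be-\mathbb Ee'Be>C\overline\sigma^2\big(\|B\|_F\sqrt x+\|B\|x\big)\Big)\le2e^{-x}. \tag{13}$$

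Let $U$ be the $n\times M$ matrix with entries $\widehat\psi_j(z_i)/\sqrt n$. Set $P=UU'$, $\epsilon=U'e$ and $Y=\widetilde\theta+\epsilon$. The residual vector is $u+(I-P)e$, where $u_i=(r_M-\Pi_Mr_M)(z_i)$. On $G$, $|u_i|\le3\rho_M$ and $P_{ii}\le2\zeta_M^2/n$. Take $n$ so large that $P_{ii}\le1/M$ and $\rho_M\le\overline\sigma$.

Up to a constant, (1) equals $F(a)+\mathrm{pen}$, where $F(a)=\sum_{j\le M}\big((1-a_j)^2Y_j^2+2a_j\widehat v_j\big)$. For $a$ of order $m$, the loss $L(a)=\sum_{j\le M}(a_jY_j-\widetilde\theta_j)^2$ satisfies

$$L(a)=F(a)-\|\epsilon\|^2+2S_1(a)+2S_2(a)+2S_3(m), \tag{14}$$

where

$$S_1=\sum_{j\le m}a_j(\epsilon_j^2-\widehat v_j),\qquad S_2=-\sum_{j\le m}(1-a_j)\widetilde\theta_j\epsilon_j,\qquad S_3=-\sum_{j>m}\widetilde\theta_j\epsilon_j .$$

Let $A=U\,\mathrm{diag}(a)U'$, let $D$ be its diagonal part, and set $B=A-(I-P)D(I-P)$. Then

$$S_1=e'Be-2u'D(I-P)e-u'Du .$$

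Here $\|B\|\le1$ and $\|B\|_F\le2\sqrt m$. Since $\sum_l(I-P)_{il}^2\sigma_l^2$ is within $2\overline\sigma^2P_{ii}$ of $\sigma_i^2$, and $\mathrm{tr}\,D\le m$, we have $|\mathbb Ee'Be|\le2\overline\sigma^2$. Since $\|(I-P)Du\|^2\le u'Du$, the last two terms together exceed $2\overline\sigma^2x$ with probability at most $e^{-x}$.

The class $\mathcal D(m,\ell,N)$ has at most $(\ell+1)^{N\ell}N^{\lceil m/\ell\rceil}$ members. Therefore

$$\sum_{m,\ell,N}|\mathcal D(m,\ell,N)|\,e^{-\Lambda}\le\sum_{m}(m+1)^{-2}\sum_{\ell,N}(\ell+1)^{-N\ell}<1 .$$

Also $\Lambda\ge1$. Set $\beta(a)=\sum_{j\le m}(1-a_j)^2\widetilde\theta_j^2$ and $x'=\Lambda+x$. By (13) and a union bound, with probability at least $1-7e^{-x}$ every candidate satisfies

$$S_1\le C\overline\sigma^2\big(\sqrt{mx'}+x'\big),\qquad S_2\le\overline\sigma\sqrt{2\beta(a)x'},$$

$$S_3\le\delta\sum_{j>m}\widetilde\theta_j^2+\frac{\overline\sigma^2(2\ln(m+1)+x)}{2\delta},\qquad\sum_{j\le m}(\epsilon_j^2+\widehat v_j)\le C\overline\sigma^2(m+x).$$

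The last two bounds need a union over $m$ only. For the last, take $a$ to be $m$ ones and bound the sum by $2e'(A+(I-P)D(I-P))e+18\rho_M^2m$. This matrix is positive semi-definite, with trace at most $2m$ and norm at most $2$.

Let $\widehat a$ be the minimizer, with triple $(m,\ell,N)$. The sequence of $m$ ones belongs to the same class, so $\sum_{j\le m}(1-\widehat a_j)^2Y_j^2\le2\sum_{j\le m}\widehat v_j$. On the above event it follows that $\beta(\widehat a)\le C\overline\sigma^2(m+x)$, and so $S_2(\widehat a)$ obeys the same bound as $S_1$.

If $x>\Lambda$ then $m\le e^{x/2}$. Hence in all cases $\sqrt{mx'}\le2\sqrt{m\Lambda}+\sqrt x\,e^{x/4}$. Further, $2\ln(m+1)/\delta\le\sqrt{m\Lambda}+C_\delta$ and $\sum_{j>m}\widetilde\theta_j^2\le L(\widehat a)$. Substituting in (14), for a large enough absolute $C_0$,

$$(1-2\delta)L(\widehat a)\le F(\widehat a)+\mathrm{pen}(m,\ell,N)-\|\epsilon\|^2+C_\delta e^{x/3}$$

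with probability at least $1-7e^{-x}$.

Integrate this tail bound and compare the minimizer with any fixed candidate $a$, whose triple we now call $(m,\ell,N)$. By (14) and $-\mathbb ES_1(a)\le2\overline\sigma^2+9\rho_M^2m$,

$$(1-2\delta)\,\mathbb E\big(L(\widehat a)\mid z_1,\dots,z_n\big)\le\sum_{j\le M}\big((1-a_j)^2\widetilde\theta_j^2+a_j^2\widetilde v_j\big)+18\rho_M^2m+\mathrm{pen}(m,\ell,N)+C_\delta .$$

Average over $G$. Use Lemma 1(b) for $j>m$, and Lemma 1(c), (d) with (12) for $j\le m$. Since $\rho_j\to0$, we have $200(1+1/\delta)\sum_{j\le m}\rho_{j-1}^2\le\delta m+C_\delta$. Lemma 1(a) completes the proof, after renaming $\delta$. ■

**Proof of Corollary 1:** Replace each entry $u$ of the approximating vectors by $\min(1,\lceil\ell(u+\varepsilon)\rceil/\ell)$. This gives

$$a'\in\mathcal D\big(m,\ell,\lfloor e^{\varepsilon\ell}\rfloor\big),\qquad a_j\le a_j'\le a_j+3\varepsilon. \tag{15}$$

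The triple is admissible for large $n$, and $I_n(a')\le I_n(a)+6\varepsilon\overline\sigma^2m/n$. Also $\Lambda\le2\varepsilon m+C$, so the penalty is at most $5\lambda\sqrt\varepsilon\,m+C$. Apply Theorem 1. ■

**Proof of Corollary 2:** Suppose $a_{j+d}\le a_j$ for all $j$. After rounding down to multiples of $\varepsilon$, a window is determined by the number of entries at each level in each of its $d$ residue classes. There are at most $(\ell+1)^{d(1+1/\varepsilon)}$ possibilities. So all such sequences are compressible for a common $\ell$, and (2) applies to them.

For part 1, take the optimal non-increasing $a$, fix $\gamma\in(0,1)$, and truncate at $m=\max(1,\#\{j:a_j\ge\gamma\})$. This multiplies $I_n$ by at most $(1-\gamma)^{-2}$, and $\gamma^2\underline\sigma^2(m-1)\le nI_n^2$. Since infinitely many $b_j$ are non-zero,

$$nI_n^2\ge nI_n^3\ge\sum_{j\le M}\frac{\theta_j^2\Delta v_j}{\theta_j^2+\Delta v_j}\to\infty. \tag{16}$$

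Divide (2) by $I_n^2$, and let $n\to\infty$, $\delta\to0$ and $\gamma\to0$ in turn.

For part 2, set $a_j=1$ for $j\le d$, $a_j=\theta_j^2/(\theta_j^2+v)$ for $d<j\le m$, and $a_j=0$ afterwards. Then $a_{j+d}\le a_j$. By $\Delta v_j\to v$ and (16), $I_n(a)\le(1+o(1))I_n^3+\phi_m$.

Under power law decay, (16) gives $\liminf nI_n^3/k>0$. Take $m=\lfloor Lk\rfloor$, so that $n\phi_m=O(L^{-\alpha}k)$, and let $n\to\infty$, $\delta\to0$ and $L\to\infty$ in (2). Under exponential decay, $\liminf nI_n^3/\ln(n)>0$. Take $m=\lceil2d\beta^{-1}\ln(n)\rceil$, so that $n\phi_m\to0$, and argue in the same way. ■

The next lemma converts a bound on average risk into a statement about fixed functions.

**Lemma 2** *Let $g$ be random. Along any sequence of sample sizes, let $S_n$ be finite index sets such that $\|\theta_{S_n}\|^2/k$ is uniformly integrable, and let $\mathcal B_n$ be the infimum of $\mathbb E\|T-\theta_{S_n}\|^2$ over statistics $T$. Let $V_n\ge0$ be integrable functions of $g$. Then every estimator satisfies*

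$$\mathbb E\,\limsup_n\frac{n\,IMSE_n-V_n}{k}\ge\limsup_n\frac{\mathcal B_n-\mathbb EV_n}{k},$$

*provided the right side is finite.*

**Proof of Lemma 2:** Take $\sqrt n$ times the coefficients of the estimator on $S_n$, and project on the ball of radius $\sqrt{Hk}$. Given $g$, the resulting risk is at most $\min(n\,IMSE_n,4Hk)$ if $\theta_{S_n}$ lies in the ball, and at most $4\|\theta_{S_n}\|^2$ otherwise. So $\mathbb E\min(n\,IMSE_n/k,4H)\ge\mathcal B_n/k-\gamma_H$, where $\gamma_H$ does not depend on $n$ and vanishes as $H\to\infty$. Subtract $V_n/k$, apply Fatou's lemma to these variables, which are bounded above, and let $H\to\infty$. ■

**Proof of Theorem 2.1:** Each window of a member of $\mathcal A$ is the initial segment of another member. Since $h(\mathcal A)=0$, for each $\varepsilon$ all truncated members are $(\ell,\varepsilon)$-compressible for a common $\ell$. Truncation at $m=\lfloor Lk\rfloor$ increases $I_n$ by at most $\phi_m$. Thus (2) gives

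$$n\,IMSE_n(\widehat g)\le(1+\delta)\big(nI_n(\mathcal A)+O(L^{-\alpha}k)\big)+\delta Lk+C .$$

Since $\mathcal A$ contains the sequence of $\lfloor k\rfloor$ ones, $nI_n(\mathcal A)=O(k)$. Let $n\to\infty$, $\delta\to0$ and $L\to\infty$. ■

**Proof of Theorem 2.2:** Rescale so that $\sigma=1$. Let $\mathcal A_m$ be the closure of the set of initial segments of length $m$. Let $u_1,\dots,u_m$ be independent random signs and $W_m=\mathbb E\max_{a\in\mathcal A_m}a'u$.

*Step 1. There is a $\kappa\in(0,1]$ with $W_m\ge\kappa m$ for all large $m$.* This is essentially due to McGoff and Nobel (2020). Suppose instead that $W_m/m\to0$ along a subsequence. For $Z\sim N(0,I_m)$ and any $H$, the contraction principle gives

$$\mathbb E\max_{a\in\mathcal A_m}a'Z\le HW_m+m\,\mathbb E|Z_1|1\{|Z_1|>H\}.$$

So the left side is $o(m)$ along the subsequence. By Sudakov's inequality (Ledoux and Talagrand (1991, Theorem 3.18)), the logarithm of the Euclidean covering number at radius $r$ is at most $C(\mathbb E\max a'Z)^2/r^2$. Thus $e^{o(m)}$ balls of radius $\gamma\varepsilon\sqrt m$ cover $\mathcal A_m$. A point in such a ball differs from its center by more than $\varepsilon$ in at most $\gamma^2m$ coordinates. Hence

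$$\mathcal N(m,\varepsilon)\le e^{o(m)}\binom{m}{\lfloor\gamma^2m\rfloor}(1+1/\varepsilon)^{\gamma^2m}.$$

Letting $\gamma\to0$ gives $h(\mathcal A)=0$, a contradiction.

*Step 2. A prior under which the best weights beat the Bayes rule.* Let $A(u)$ maximize $a'u$ over $\mathcal A_m$, and set $\gamma_j=\mathbb EA_j(u)u_j$. Since $(A(u)-A(\widetilde u))'(u-\widetilde u)\ge0$, each $A_j$ is non-decreasing in $u_j$. So $\gamma_j\ge0$, and $\sum\gamma_j\ge\kappa m$.

Both $A(u)/2$ and $a=\mathbb EA(u)/2$ lie in $\mathcal A_m$, which is convex and contains zero. Since $\gamma_j/2\le a_j\le1/2$, we have $\sum a_j\gamma_j\ge\kappa^2m/2$. Set $\pi_j=a_j/(1-a_j)\le1$ and $\vartheta_j=\pi_j^{1/2}Z_j$. Let $u_j$ be the sign of $Z_j^2$ minus its median. Then $\mathbb E(Z_j^2-1\mid u)=\mu u_j$ for a constant $\mu\in(0,1)$.

Write $R(a,\vartheta)=\sum_j\big((1-a_j)^2\vartheta_j^2+a_j^2\big)$. For $t\in[0,1]$ and $f=t(A(u)/2-a)$, the point $a+f$ lies in $\mathcal A_m$, and

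$$\mathbb ER(a+f,\vartheta)=\sum_j a_j-2\sum_j a_j\mathbb Ef_j(Z_j^2-1)+\sum_j\mathbb Ef_j^2(1+\vartheta_j^2)\le\sum_j a_j-\frac{t\mu\kappa^2m}{2}+\frac{t^2m}{2}.$$

Taking $t=\mu\kappa^2/2$ and $c=\mu^2\kappa^4/8$,

$$\mathbb E\min_{a'\in\mathcal A_m}R(a',\vartheta)\le\sum_j\frac{\pi_j}{1+\pi_j}-cm. \tag{17}$$

*Step 3. A fixed function.* For sample sizes $n_1<n_2<\cdots$, set $m_i=\lfloor n_i^{1/(1+\alpha)}\rfloor$ and $p_i=m_1+\dots+m_{i-1}$. With $n_0=1$, choose the $n_i$ recursively so that (17) holds at $m_i$ and

$$m_i\ge\max(2^i,ip_i),\qquad2m_i\le M_{n_i},\qquad\frac{\zeta_{M_{n_i}}^2M_{n_i}}{n_i}\le4^{-i},\qquad\frac{m_i}{n_i}\le\frac{2^{-i}}{n_{i-1}} .$$

Draw independent vectors $\vartheta^{(i)}\in\mathbb R^{m_i}$ as in Step 2. Let the coefficients of $g$ on the block $S_i=\{p_i+1,\dots,p_i+m_i\}$ be $\vartheta^{(i)}/\sqrt{n_i}$.

By Chebyshev's inequality and the Borel-Cantelli lemma, almost surely $\|\vartheta^{(i)}\|^2\le2m_i$ for all large $i$. Partial sums within block $i$ are then uniformly bounded by $2^{-i}$, which gives Assumption 1.1. For $p_i\le m<p_{i+1}$ we have $\phi_m\le2\sum_{l\ge i}m_l^{-\alpha}=O(m^{-\alpha})$. So $g\in\mathcal G_\alpha$ almost surely.

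Take $n=n_i$ and $V_n=nI_n(\mathcal A)$. Use weights which are one on the first $p_i$ indices, an initial segment from $\mathcal A$ on $S_i$, and zero afterwards. The later blocks contribute at most one to $\mathbb EV_n$, so by (17),

$$\mathbb EV_n\le p_i+\sum_j\frac{\pi_j}{1+\pi_j}-cm_i+1 .$$

Given the design and all other coefficients, the posterior variance of $\vartheta_j^{(i)}$ is $\pi_j/(1+\pi_j\|\psi_{p_i+j}\|_n^2)$. By Jensen's inequality $\mathcal B_n\ge\sum_j\pi_j/(1+\pi_j)$. Lemma 2 now shows that, for any estimator, (3) fails with positive probability. It therefore fails for some $g\in\mathcal G_\alpha$. ■

**Proof of Corollary 3:** The set is convex, and the three operations create no new upward steps. If $\inf V(\ell)/\ell=\gamma>0$, it contains all sequences with values in $[0,\min(\gamma,1)]$, so its entropy is positive.

Otherwise $V(\ell)=o(\ell)$ along a sequence $\ell\to\infty$. A window has total variation at most $1+2V(\ell)$. It is therefore within $\varepsilon$ of a step function with values on a fixed finite grid and at most $2(1+2V(\ell))/\varepsilon$ jumps. There are $e^{o(\ell)}$ such functions. ■

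**Proof of Theorem 3 (4):** Fix an integer $L>1$. Let $S=\{j:k/L<j\le Lk\}$, $t_j=(j/k)^{-1-\alpha}$ and $R(a,t)=(1-a)^2t+va^2$. Then $\theta_j^2=t_j\xi_j$, and $R(a,t)$ is minimized at $a=t/(t+v)$ with value $vt/(t+v)$. Uniformly in $a$,

$$\frac{nI_n(a)}{k}\ge\frac1k\sum_{j\in S}R(a_j,t_j\xi_j)-o(1). \tag{18}$$

If $a$ is one below $S$ and zero above $S$, the left side is at most the normalized sum plus $C/L+o(1)$.

We use the following form of the ergodic theorem. Suppose $f_j(x)$ is stationary and ergodic in $j$, integrable, and piecewise Lipschitz in $x\in[1/L,L]$ on a fixed finite partition, with an integrable Lipschitz constant. Then almost surely

$$\frac1k\sum_{j\in S}f_j(j/k)\to\int_{1/L}^L\mathbb Ef_0(x)\,dx. \tag{19}$$

This follows by approximating with step functions of $x$.

Minimize (18) term by term, apply (19), and let $L\to\infty$. This gives the limit for $I_n^3$.

For non-increasing $a$, the sequence $(1-a_j)^2t_j$ has uniformly bounded size and variation on $S$. The partial sums of $\xi_j-\mathbb E\xi_0$ up to $Lk$ are uniformly $o(k)$. By summation by parts we may replace $\xi_j$ by $\mathbb E\xi_0$ in (18), uniformly in $a$. The termwise minimizer is then non-increasing, which gives the limit for $I_n^2$. ■

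**Proof of Theorem 3 (5):** Fix $L$ and $\gamma>0$, and write

$$\xi_j-s_j=\sum_{r=0}^{H-1}\Big(\mathbb E(\xi_j^q\mid\mathcal F_{j-r}^q)-\mathbb E(\xi_j^q\mid\mathcal F_{j-r-1}^q)\Big)+\Big(\xi_j-\xi_j^q+\mathbb E(\xi_j^q\mid\mathcal F_{j-H}^q)-s_j\Big).$$

By martingale convergence, $\mathbb E(\xi_0^q\mid\mathcal F_{-H}^q)\to\mathbb E(\xi_0^q\mid\mathcal T_q)$ in $L^1$ as $H\to\infty$, and the latter tends to $s_0$ in $L^1$ as $q\to\infty$. Choose $q$ and $H$ so that the last bracket has mean absolute value at most $\gamma L^{-2-\alpha}$. By the ergodic theorem, its contribution to

$$E_n(a)=\frac1k\sum_{j\in S}(1-a_j)^2t_j(\xi_j-s_j)$$

is at most $\gamma+o(1)$ in absolute value, uniformly in $a$.

Each of the other $H$ terms is a bounded martingale difference sequence in $j$. By Azuma's inequality, for fixed $a$ their total contribution exceeds $\gamma$ in absolute value with probability at most $2He^{-ck}$, where $c>0$ does not depend on $a$. The class $\mathcal D(\lfloor Lk\rfloor,\ell,\lfloor e^{\varepsilon\ell}\rfloor)$ has $O(e^{\varepsilon Lk})$ members. By the Borel-Cantelli lemma, almost surely $\limsup_n\max|E_n(a)|\le2\gamma$ over this class, for all $\ell$ and all rational $\varepsilon<c/L$. The null set does not involve $\mathcal A$.

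Let $h(\mathcal A)=0$. For suitable $\ell$, (15) places every truncated member of $\mathcal A$ within $3\varepsilon$ of this class. Such a change alters $E_n$ by at most $6\varepsilon L^{1+\alpha}k^{-1}\sum_{j\in S}(\xi_j+s_j)=O(\varepsilon)$. Letting $\varepsilon\to0$ and then $\gamma\to0$ along rationals, $\sup_{a\in\mathcal A}|E_n(a)|\to0$. So we may replace $\xi_j$ by $s_j$ in (18). Minimize term by term, apply (19), and let $L\to\infty$. ■

**Proof of Theorem 3 (6):** Let $\omega_j\ge0$ be any finite-valued process with zero entropy rate which is jointly stationary and ergodic with $X$. Set $a(x,\omega)=\omega/(\omega+vx^{1+\alpha})$. We first show that almost surely

$$\limsup_n\frac{n\,IMSE_n(\widehat g)}{k}\le\int_{1/L}^L\mathbb ER\big(a(x,\omega_0),x^{-1-\alpha}\xi_0\big)dx+\frac CL. \tag{20}$$

Take $a_j=a(j/k,\omega_j)$ on $S$, one below $S$ and zero above. By (19), the right side of (20) bounds $\limsup nI_n(a)/k$.

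By the Shannon-McMillan theorem there are lengths $\ell_i\to\infty$, and sets of at most $e^{\ell_i/i}$ blocks of $\omega$ of length $\ell_i$, with probability at least $1-4^{-i}$. The limiting fraction $f_i$ of windows whose block is outside the $i^{th}$ set has $\mathbb Ef_i\le4^{-i}$. So $f_i\to0$ almost surely.

Reset $a_j$ to one, for $j\le Lk$, on those windows and on the two windows at the ends of $S$. This increases $nI_n(a)/k$ by at most $\overline\sigma^2Lf_i+o(1)$. For large $n$, each remaining window in $S$ is determined within $\varepsilon$ by its block of $\omega$ and a point of a grid in $[1/L,L]$, whose size does not depend on $i$. Thus for large $i$ the modified sequence is $(\ell_i,\varepsilon)$-compressible. Apply (2) and let $n\to\infty$, $i\to\infty$ and $\delta\to0$. This proves (20).

The remote past of a finite-valued stationary process is a factor of zero entropy: every finite-valued variable measurable with respect to it generates a process with zero entropy rate (Rokhlin and Sinai (1961); Glasner (2003, Chapter 18)). So we may take $\omega_j$ to be a finite rounding of $\mathbb E(\xi_j^q\mid\mathcal T_q)$. Then $\omega_0$ is $\mathcal T$-measurable, and $\xi_0$ may be replaced by $s_0$ in (20). Choose a sequence of such $\omega_0$ converging to $s_0$ in $L^1$. By dominated convergence the integral converges to a limit no larger than $K(s_0)$. Let $L\to\infty$. ■

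**Proof of Theorem 4 (8):** Rescale so that $\sigma=1$. Define

$$\Phi(t)=\int_0^\infty J(tx^{-1-\alpha})\,dx=t^{1/(1+\alpha)}\Phi(1),$$

so that $K^*=2\Phi'(1)$. Fix $L$, let $m=\lfloor Lk\rfloor$, and keep $S$ and $t_j$ as above. Let $\theta=(\theta_1,\dots,\theta_m)$, $V(t)=\sqrt t\,\theta+\epsilon$ with independent $\epsilon\sim N(0,I_m)$, and $\mathcal I_n(t)=\mathcal I(\theta;V(t))$.

*Step 1.* We claim that

$$\int_{1/L}^LJ(tx^{-1-\alpha})\,dx\le\liminf_n\frac{\mathcal I_n(t)}k\le\limsup_n\frac{\mathcal I_n(t)}k\le\Phi(t). \tag{21}$$

Information is subadditive over groups of coordinates, and increases with each signal-to-noise ratio $tt_j$. For the upper bound, the indices $j\le\gamma k$ contribute at most $\frac12\sum_{j\le\gamma k}\ln(1+tt_j\mathbb EX_0^2)$, which is a small multiple of $k$ for small $\gamma$. Cut the others into a fixed number of equal segments, and raise the ratio on each segment to its value at the left end. By the definition of $J$ this gives an upper Riemann sum.

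For the lower bound, keep only the coordinates in $S$, cut $S$ into equal segments, and lower each ratio to its value at the right end. The information is then the sum of the informations in the segments, less the sum of the informations between the observations in a segment and those in the preceding segments. All these observations are noisier versions of observations at the constant ratio $\overline t=tL^{1+\alpha}$. So if a segment has length $\ell$ and its predecessors have total length $\ell'$, the subtracted term is at most

$$\ell J_\ell(\overline t)+\ell'J_{\ell'}(\overline t)-(\ell+\ell')J_{\ell+\ell'}(\overline t)=o(k).$$

This gives a lower Riemann sum. Refining the segments proves (21).

*Step 2.* Fix $1<t<t'$. Write $e_i=e_i'+e_i''$, with independent normal terms of variances $t^{-1/2}$ and $1-t^{-1/2}$. Give the estimator the additional data $W=(z_i,\,r_m(z_i)+e_i'')_{i\le n}$. Then

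$$\mathcal I(X;W)\le\frac{n\,\mathbb E\phi_m}{2(1-t^{-1/2})}\le C_tL^{-\alpha}k .$$

Given $W$, the remaining data are a regression on $\psi_1,\dots,\psi_m$ with errors $e_i'$. A sufficient statistic has distribution $N(\theta,t^{-1/2}\widehat Q_{\le m}^{-1})$. If $\|\widehat Q-I\|\le\eta$ and $n$ is large, this covariance is at least $I/t$, so the statistic can be generated by adding noise to $V(t)/\sqrt t$.

Let $\mathcal M(t)=\mathbb E\|\theta-\mathbb E(\theta\mid V(t),W)\|^2$. Given $W$, each coordinate contributes at most one to this risk. By (10), the smallest average risk on $S$ therefore satisfies

$$\mathcal B_n\ge\mathcal M(t)-k/L-o(k).$$

Guo, Shamai and Verdú (2005) show that, for a square-integrable vector $\theta$, the derivative in $t$ of $\mathcal I(\theta;\sqrt t\,\theta+\epsilon)$ is half the minimum mean squared error. Apply this given $W$. Since $\mathcal M$ is non-increasing,

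$$\tfrac12(t'-t)\,\mathcal M(t)\ge\mathcal I(\theta;V(t')\mid W)-\mathcal I(\theta;V(t)\mid W)\ge\mathcal I_n(t')-\mathcal I(X;W)-\mathcal I_n(t).$$

The last step uses the independence of $V$ and $W$ given $\theta$. With (21),

$$\liminf_{L\to\infty}\,\liminf_{n\to\infty}\frac{\mathcal B_n}{k}\ge2\,\frac{\Phi(t')-\Phi(t)}{t'-t}.$$

Letting $t,t'\to1$ gives the first inequality in (8). The second follows from Lemma 2 with $V_n=0$, since $\|\theta_S\|^2/k\le L^{1+\alpha}k^{-1}\sum_{j\le m}X_j^2$ is uniformly integrable. ■

**Proof of Theorem 4 (9):** Given $X$ and a design in $G$, $Y=\widetilde\theta+\epsilon$ with $\epsilon\sim N(0,I_M)$. For the candidate $(\nu,m)$,

$$\|T-\widetilde\theta\|^2=\|T-Y\|^2+2\,\mathrm{div}\,T-\|\epsilon\|^2+2S_3(m)+2S_4(\nu,m),$$

where $S_3$ is as in (14) and, with $u$ the map used on window $W$,

$$S_4=\sum_{j\le m}(\epsilon_j^2-1)+\sum_W\big(\epsilon_W'u(Y_W)-\mathrm{div}\,u(Y_W)\big).$$

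By Stein's identity, $S_4$ is a sum of at most $m$ independent mean zero terms, each with $L^8$ norm at most $C\nu^2$. Thus $\mathbb ES_4^8\le C\nu^{16}m^4$, and

$$\mathbb E\big(2S_4-\tfrac12\nu^3m^{3/4}\big)_+\le C\nu^{-5}m^{-5/4}.$$

Also, $2S_3-\delta\sum_{j>m}\widetilde\theta_j^2$ exceeds $x$ with probability at most $e^{-\delta x/2}$. Its expected excess over $\frac12m^{3/4}$ is therefore summable in $m$. Sum these bounds and compare the minimizer of (7) with a fixed candidate. We find that $1-\delta$ times the conditional risk of the minimizer is at most that of the fixed candidate plus $\nu^3m^{3/4}+C_\delta$.

For $\vartheta\in\mathbb R^\ell$ let $R_u(\vartheta)=\mathbb E\|\epsilon+u(\vartheta+\epsilon)\|^2$. This function is bounded and its square root is Lipschitz. By Lemma 1(a)-(c) and (12), for each fixed rule and $\delta>0$, and all large $n$,

$$n\,IMSE_n(\widetilde g)\le(1+\delta)\Big(\sum_WR_u(\theta_W)+n\phi_m\Big)+\delta m+C. \tag{22}$$

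Fix $\ell$, $L$ and $u_1,\dots,u_q$. Let $u(x)$ equal $u_i$ on the $i^{th}$ of $q$ equal subintervals of $(0,L]$. Apply (22) with $m=c+q\ell\lfloor Lk/(q\ell)\rfloor$ and average over the offsets $c=0,\dots,\ell-1$. The windows then run over all starting points, so (19) and the boundedness of $R_u$ give, almost surely,

$$\limsup_n\frac{n\,IMSE_n(\widetilde g)}k\le\frac1\ell\int_0^L\mathbb ER_{u(x)}\big(x^{-(1+\alpha)/2}X^\ell\big)dx+CL^{-\alpha}. \tag{23}$$

Our family of maps is dense in $L^2$ of any probability measure. So $\ell^{-1}\inf_u\mathbb ER_u(\sqrt t\,X^\ell)$ is the Bayes risk per coordinate, which equals $2tJ_\ell'(t)$ by the identity of Guo, Shamai and Verdú. By monotone convergence, the integral over $(0,L]$ of this infimum is approximated using a finite subfamily. Each member's risk is bounded and continuous in $x$, so the pointwise best choice may in turn be approximated by a step function $u(x)$. Letting $L\to\infty$, the left side of (23) is at most

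$$\int_0^\infty2x^{-1-\alpha}J_\ell'(x^{-1-\alpha})\,dx=\frac2{1+\alpha}\int_0^\infty J_\ell(x^{-1-\alpha})\,dx .$$

The equality is integration by parts. The bound $J_\ell(t)\le\frac12\ln(1+t\,\mathbb EX_0^2)$ removes the boundary terms and justifies letting $\ell\to\infty$. Hence the left side of (9) is at most $K^*$ almost surely. By (8) it equals $K^*$. ■

**Proof of Corollary 4:** Take $\sigma=1$ and let $V_j=\sqrt t\,X_j+\epsilon_j$. By the chain rule,

$$J(t)=\tfrac12\mathbb E\ln(1+t\omega_0)+\lim_{\ell\to\infty}\ell^{-1}\mathcal I(\omega^\ell;V^\ell).$$

Integration by parts shows that the first term contributes $K(\omega_0)$ to $K^*$. The second term is at most the entropy rate of $\omega$. By the chain rule it is at least $\mathcal I(\omega_0;V_0\mid\omega_{-1},\omega_{-2},\dots)$. If the entropy rate is positive, $\omega_0$ is not determined by its past. Distinct values of $\omega_0$ give distinct laws for $V_0$, so this lower bound is then positive for every $t>0$.

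If the entropy rate is zero, apply (20), replace $\xi_0$ by $\mathbb E(\xi_0\mid\omega_0)=\omega_0$, and let $L\to\infty$. This gives the upper bound $K(\omega_0)=K^*$ for $\widehat g$, and (8) gives equality. ■
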